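# The Boosted DC Algorithm can be uncomputably slower than DCA on box-constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragón Artacho, Campoy and Vuong proved that the Boosted DC Algorithm (BDCA) converges geometrically on solvable quadratic programs with a Slater point, and observed that it outperforms the classical DC Algorithm (DCA). We show that their theorem has no effective version and that their observation has no worst-case counterpart. We use their DC decomposition and exact arithmetic. We allow every step-size rule that takes a step of at least a prescribed length whenever the unit step is acceptable, as well as their self-adaptive rule.

For each prescribed length we construct quadratic programs on a cube of fixed dimension, each with a single local minimizer. From 99% of the starting points, DCA reaches the minimizer in a bounded number of iterations. From the same points, BDCA reaches it only if a given counter machine halts, and no sooner than the machine does. Hence the convergence time of BDCA has no computable bound, and its limit is not computable. We also give an average-case lower bound on one fixed problem, and undecidability results for copositivity testing and for the rate on strongly convex problems.

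## 1 Introduction

We study how long the Boosted DC Algorithm may take on the quadratic program

$$
\min_{x\in\mathcal F}\ \phi(x):=\tfrac12\langle Qx,x\rangle+\langle q,x\rangle, \tag{$\mathcal P_Q$}
$$

where $Q$ is symmetric and $\mathcal F$ is a polyhedron. For $\sigma>\max\{0,\lambda_{\max}(Q)\}$ we have $\phi=g-h$, where

$$
g(x):=\tfrac\sigma2\|x\|^2+\langle q,x\rangle,\qquad h(x):=\tfrac12\langle(\sigma I-Q)x,x\rangle
$$

are strongly convex. With this decomposition, DCA is the projected gradient method with step $1/\sigma$. Building on Luo and Tseng [13], Tuan [17] proved that it converges R-linearly whenever $(\mathcal P_Q)$ has a solution. The proximal decomposition is treated in [8].

BDCA [4, 5] follows each DCA step by a line search in the same direction. Aragón Artacho, Campoy and Vuong [3] adapted it to linear constraints by skipping the search whenever the DCA step activates a new constraint. If $(\mathcal P_Q)$ has a solution and a Slater point, they prove [3, Theorem 4.1] that the iterates converge to a KKT point $\bar x$ and that

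$$
\|x_k-\bar x\|\le C\eta^k\quad\text{for all }k\ge k_1, \tag{1.1}
$$

for some $C>0$, $\eta\in(0,1)$ and $k_1$. In their experiments on copositivity testing and trust-region subproblems, run from random starting points, BDCA is several times faster than DCA.

Abbaszadehpeivasti, de Klerk and Taylor [1] have since proved that boosting improves the worst-case stationarity bound for certain unconstrained problems. One may therefore hope to make (1.1) quantitative, or at least to show that BDCA is never much slower than DCA.

We show that neither is possible. We work in exact arithmetic with $\sigma\ge2\alpha$, where $\alpha$ is the line search parameter. Each example works simultaneously for all step-size rules satisfying Assumption 2 below, which keeps the boosting steps above a prescribed threshold.

- On a family of $\ell_\infty$ trust-region subproblems of fixed dimension, and outside a set of starting points of arbitrarily small volume, DCA finds the only local minimizer in a bounded number of iterations. Whether BDCA finds it is undecidable. When it does, its iteration count has no computable bound (Theorem 4.1).
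- On one fixed problem of this family, the convergence time $\mathcal T$ of BDCA from a random start satisfies $\mathbb E f(\mathcal T)=\infty$ for every unbounded nondecreasing computable $f$ (Theorem 4.2).
- For one fixed matrix, it is undecidable from which starting points BDCA detects non-copositivity (Theorem 5.1). For one fixed strongly convex problem, it is undecidable from which starting points the asymptotic rate of BDCA is at most $9/10$ (Theorem 5.2).

The published lower bounds that we know of are much smaller. Those for DCA in [2, 12] concern approximate stationarity and are polynomial in the inverse accuracy. Du et al. [9] showed that randomly started gradient descent can need time exponential in the dimension to pass the saddle points of a non-quadratic function. Finding a KKT point of a box-constrained quadratic program is CLS-complete [11], and predicting online gradient descent is PSPACE-hard [7].

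Our construction borrows from the theory of neural networks. Piecewise linear recurrences with nonsymmetric matrices can simulate Turing machines [15], and their stability is undecidable [6]. The closest precedent is due to Šíma, Orponen and Antti-Poika [16], who showed that symmetric analog networks are universal when an *external* clock drives them. We take from them the idea of gating a symmetric network by a clock. We also use the familiar device of suppressing feedback with rapidly decreasing weights, as in [11]. The new ingredient is that the active-set test of [3] generates a clock by itself, with a period that does not depend on the step-sizes.

Section 2 fixes the algorithm and the assumptions, and Section 3 contains the construction. We apply it to the cube in Section 4 and to the orthant in Section 5. Section 6 discusses the scope of the results.

## 2 Preliminaries

From now on, $\mathcal F$ is a nonnegative orthant or a unit cube, $P_{\mathcal F}$ is the projection onto it, and $I(x)$ is the set of constraints active at $x$. We write $v_+$ for the componentwise positive part, $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. For $(\mathcal P_Q)$, the method of [3] reads as follows.

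**Algorithm 1 (BDCA).** Given $x_0\in\mathcal F$, $\alpha>0$ and $\beta\in(0,1)$, repeat for $k=0,1,\dots$

1. Set $y_k:=P_{\mathcal F}(x_k-\nabla\phi(x_k)/\sigma)$ and $d_k:=y_k-x_k$. Stop if $d_k=0$.
2. If the *active-set test* $I(y_k)\subseteq I(x_k)$ fails, set $\lambda_k:=0$.
3. Otherwise choose a trial step $\bar\lambda_k\ge0$ and reduce it to some $\lambda$ with $y_k+\lambda d_k\in\mathcal F$. Multiply $\lambda$ by $\beta$ until
$$
\phi(y_k+\lambda d_k)\le\phi(y_k)-\alpha\lambda^2\|d_k\|^2, \tag{2.1}
$$
and call the result $\lambda_k$.
4. Set $x_{k+1}:=y_k+\lambda_kd_k$.

DCA is the case $\lambda_k\equiv0$. A run that stops is continued as a constant sequence. We call $\lambda$ *acceptable* if $y_k+\lambda d_k\in\mathcal F$ and (2.1) holds.

**Lemma 2.1.** *At every iteration the following hold.*

(i) *$\phi(x_{k+1})\le\phi(x_k)-\frac\sigma2\|d_k\|^2$ and $I(y_k)\subseteq I(x_{k+1})$.*

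(ii) *If $y_k+d_k\in\mathcal F$, then the active-set test holds.*

(iii) *If the active-set test holds, then $\lambda>0$ satisfies (2.1) if and only if*

$$
\lambda\Big(\frac\alpha\sigma+\frac{\rho_k}2\Big)\le1-\rho_k,\qquad\text{where }\ \rho_k:=\frac{\langle Qd_k,d_k\rangle}{\sigma\|d_k\|^2}<1 .
$$

*Proof.* The projection inequality gives $\langle\nabla\phi(x_k),d_k\rangle\le-\sigma\|d_k\|^2$. Together with $Q\prec\sigma I$ and $\phi(x_{k+1})\le\phi(y_k)$, this proves the inequality in (i).

If the test holds, then $d_k$ vanishes in each coordinate in which $y_k$ is at a bound. If it fails, then $x_{k+1}=y_k$. This proves the inclusion in (i).

In (ii), $y_k$ is the midpoint of the feasible points $x_k$ and $y_k+d_k$, so a constraint active at $y_k$ is active at both.

In (iii), each nonzero coordinate of $d_k$ equals that of $-\nabla\phi(x_k)/\sigma$. Hence $\langle\nabla\phi(x_k),d_k\rangle=-\sigma\|d_k\|^2$, and

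$$
\phi(y_k+\lambda d_k)-\phi(y_k)=\sigma\|d_k\|^2\big(\lambda(\rho_k-1)+\lambda^2\rho_k/2\big).\qquad\square
$$

**Assumption 1.** The parameters $\alpha$ and $\beta$, a rational $\sigma\ge2\alpha$ and a rational $\underline\lambda\in(0,1]$ are fixed.

**Assumption 2.** At every iteration at which the step $1$ is acceptable, the run satisfies

$$
\lambda_k\ge\min\big(\{\underline\lambda\}\cup\{\lambda_j: j<k,\ \lambda_j>0\}\big).
$$

*Remark 2.1.* Some condition of this kind is needed to distinguish BDCA from DCA. Subject to it, the steps may be arbitrary real numbers chosen with full knowledge of the problem.

By Lemma 2.1, if the step $1$ is acceptable, then so is every step in $[0,1]$. Suppose that feasibility is restored by backtracking with factor $\beta$, or by cutting to the largest feasible step. Then $\lambda_k\ge\min\{\bar\lambda_k,\beta\}$ at such an iteration. For a suitable $\underline\lambda$, Assumption 2 therefore covers:

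- all trial steps bounded away from zero;
- the self-adaptive rule of [3, Section 5.1], whose trial step is $\bar\lambda_0$ or at least the last positive step;
- trial steps obtained by exact line search on the cube, which exceed $1/2$ when the step $1$ is acceptable.

For the values $\alpha=0.01$, $\beta=0.1$ and $\bar\lambda_0=1$ used in [3], one can take $\sigma=1$ and $\underline\lambda=0.1$.

A *two-counter machine* is a finite program acting on two nonnegative integers. One instruction is "halt". Each of the others has the form "increase a counter and go to $j'$", or the form "if a counter is zero go to $j'$, otherwise decrease it and go to $j''$".

By Minsky's theorem [14, Chapter 14], there is such a machine for which

$$
\mathcal H:=\{\nu\in\mathbb N:\text{ the machine halts when started with counters }(\nu,0)\}
$$

is undecidable. We fix one and write $T(\nu)$ for its halting time. No computable function bounds $T$ on $\mathcal H$, since otherwise simulation would decide $\mathcal H$.

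Put $J_\nu:=[\frac34 2^{-\nu},2^{-\nu}]$. The next lemma is a variant of standard simulations such as [15].

**Lemma 2.2.** *There are a matrix $W\in\mathbb Q^{N\times N}$ and vectors $v',v''\in\{0,1\}^N$ with disjoint supports and $v'_1=1$, such that:*

(i) *$(Wv)_1=v_1+v_2$ and $(W^\top v)_2=v_1$ for all $v$.*

(ii) *Let $t\in J_\nu$, $v^0:=v'+tv''$, $v^{i+1}:=(Wv^i)_+$ and $i^*:=\inf\{i:v^i_2>0\}$. Then $i^*=\infty$ if $\nu\notin\mathcal H$, and $T(\nu)\le i^*<\infty$ if $\nu\in\mathcal H$.*

*Proof.* Give each instruction a triple of coordinates. When the machine arrives at an instruction with counters $(n_1,n_2)$, the triple of that instruction will be $(1,\,t2^{\nu-n_1},\,2^{-n_2})$. All other coordinates except the first will be zero. The initial configuration, with first coordinate $1$, determines $v'$ and $v''$.

Each triple is updated to the sum of what is sent to it. An increment instruction sends its triple to $j'$ with the relevant entry halved.

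A test instruction takes three updates and has its own auxiliary coordinates. Let $s$ be the first entry of its triple and $a$ the entry of the tested counter.

1. The first update produces a copy $V$ of the triple and the numbers $f:=(3s-4a)_+$ and $f':=(4a-2s)_+$. If the counter is zero, then $a\in[\frac34,1]$, so $f=0$ and $f'\ge1$. Otherwise $a\le\frac12$, so $f\ge1$ and $f'=0$.
2. The second update produces $(V-f\mathbf 1)_+$ and $(V-f'\mathbf 1)_+$. Since $V\in[0,1]^3$, one of them is $V$ and the other is zero.
3. The third update sends the former to $j'$, and the latter to $j''$ with the tested entry doubled.

All these operations map zero to zero, so idle instructions do not interfere.

Let coordinate $2$ be the first entry of the halting triple. Update coordinate $1$ by $v_1+v_2$, and use coordinate $2$ nowhere else. Then (i) and (ii) hold. $\square$

## 3 The Boosted DC Algorithm as a counter machine

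Let $\kappa\in[\frac12,2]$ be rational, and put

$$
m:=\underline\lambda/4\le\tfrac14,\qquad \Gamma:=\sum_{i,j}|W_{ij}|\ge1,\qquad \delta:=\frac m{9\Gamma}\le\tfrac1{36},\qquad n:=7N+12 .
$$

We name the entries of a vector in $\mathbb R^n$ as

$$
(a,\,b,\,z_2,\dots,z_6,\,p_3,\dots,p_6,\,X_0,\dots,X_6,\,u),\qquad X_j\in\mathbb R^N .
$$

We abbreviate $c:=(a+b)/2$, $w:=(a-b)/2$, $z_1:=0$ and $p_2:=z_2$. Indices of the blocks $X_j$ are read modulo $7$. Put $W_3:=W$ and $W_j:=I$ for $j\ne3$. Let $L$ be the linear map

$$
\begin{aligned}
a&\mapsto\tfrac9{10}c+mw,\qquad b\mapsto\tfrac9{10}c-mw,\\
z_j&\mapsto z_{j-1}+w &&(2\le j\le6),\\
p_j&\mapsto 2z_{j-1}-2z_{j-2}-z_6 &&(3\le j\le6),\\
X_j&\mapsto\tfrac12X_j+\delta\big(W_{j-1}X_{j-1}+W_j^\top X_{j+1}\big)-\sum_{\substack{2\le i\le6\\ i\not\equiv j-1}}p_i\,\mathbf 1 &&(0\le j\le6),\\
u&\mapsto\kappa u+X_{0,2}.
\end{aligned} \tag{3.1}
$$

The variables play the following roles.

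(i) The offset $c$ is large. It allows $w$ to take either sign, and it dominates $d_k$, so that the unit step satisfies (2.1).

(ii) A DCA step preserves the sign of $w$, whereas a boosted step reverses it. A positive $w$ makes all the $z_j$ positive. They then return to zero one at a time, which makes the active-set test fail five times and switches on $p_2,\dots,p_6$ in turn.

(iii) The variable $p_j$ erases every block except $X_{j+1}$. Data therefore travel around the ring of blocks in one direction, although the blocks are coupled symmetrically.

We now make $L$ symmetric. Assign level $0$ to $a$ and $b$, level $j-1$ to $z_j$, level $6$ to $p_3,\dots,p_6$, level $7$ to the blocks and level $8$ to $u$. Write $L=B+R$, where $B$ contains the entries joining variables of equal level. Then $R$ only maps lower levels to higher ones.

The matrix $B$ is symmetric. Its eigenvalues are $\frac9{10}$ and $m$ on $(a,b)$, zero on $(z,p)$, and $\kappa$ on $u$. On the blocks they lie in $[\frac49,\frac59]$, because the off-diagonal absolute row sums are at most $2\delta\Gamma\le\frac1{18}$.

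Let $E$ be the coordinate projection onto $(z,p)$. For a rational $\varepsilon>0$, let $D$ be the diagonal matrix with entry $\varepsilon^{2l}$ at each variable of level $l$. Define

$$
M:=B+\varepsilon E+DRD^{-1}+(DRD^{-1})^\top=B+\varepsilon E+O(\varepsilon^2).
$$

Throughout, the constants in $O(\cdot)$ depend only on $W$ and $\underline\lambda$, and $\varepsilon$ is sufficiently small in terms of $W$, $\underline\lambda$ and $\kappa$. In particular $M\succ0$, so $\sigma$ is an admissible parameter for

$$
\min_{x\ge0}\ \phi(x):=\tfrac\sigma2\langle(I-M)x,x\rangle, \tag{$\mathcal P_+$}
$$

and $y_k=(Mx_k)_+$.

For a point $x$ of $(\mathcal P_+)$, **the names $a,b,z,p,X,u$ will refer to the entries of $D^{-1}x$**. A positive diagonal scaling commutes with $(\cdot)_+$. In these variables, a DCA step therefore applies

$$
D^{-1}MD=L+\varepsilon E+D^{-2}R^\top D^2=L+O(\varepsilon) \tag{3.2}
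$$

and takes the positive part.

We call $D^{-2}R^\top D^2$ the *feedback*. Its entries have the same signs as those of $R^\top$, and (3.1) gives the following facts.

- **(F1)** The feedback terms of $a$ and $b$ are opposite. Thus (3.2) maps $c$ to $\frac9{10}c$, and the images of $w,z,p,X,u$ do not involve $c$.
- **(F2)** At a point $x\ge0$ with $z=p=0$, the feedback on $w$ is zero and the feedback on $z$ and $p$ is nonpositive.
- **(F3)** The only feedback on the blocks is the term $\varepsilon^4u$ in $X_{0,2}$. There is none on $u$.

We write $x^{\mathrm u}=\varepsilon^{16}u$ for the last coordinate of $x$ itself. Then

$$
(Mx)^{\mathrm u}\ge\kappa x^{\mathrm u}\quad\text{for all }x\ge0. \tag{3.3}
$$

Let $v\ge0$ with $v_1>0$. We say that $x\ge0$ *stores* $v$ if $X_0$ is a positive multiple of $v$, the variables $z,p,X_1,\dots,X_6,u$ vanish, and $\omega:=-w$ satisfies

$$
\|X_0\|_\infty\le m\omega,\qquad\omega\le\varepsilon c .
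$$

**Lemma 3.1.** *Suppose that $x_k$ stores a vector, with values $c$ and $\omega$. Let $0\le j\le8$, assume that $\lambda_k,\dots,\lambda_{k+j-1}\le2$, and put $i:=k+j$.*

(i) *The offset $c_i$ of $x_i$ lies between $(\frac7{10})^jc$ and $(\frac9{10})^jc$.*

(ii) *At $x_i$, and at $y_i+\lambda d_i$ for $\lambda\in[0,2]$, the variables $w,z,p,X,u$ are $O(\omega)$, the variables $a,b$ are positive, and the $\ell_1$-norm of the point is at most $3c_i$.*

(iii) *We have $\phi(x_i)>0$ and $d_i\neq0$. If $y_i+d_i\ge0$, then the step $1$ is acceptable.*

*Proof.* We use induction on $j$. By (F1), each iteration enlarges $(w,z,p,X,u)$ by at most a constant factor. Since $\omega\le\varepsilon c$, the images of $a$ and $b$ under (3.2) are $\frac9{10}c_i+O(\varepsilon c_i)>0$, so the projection does not affect them. A step $\lambda$ therefore multiplies the offset by $1-(1+\lambda)/10$. This gives (i) and (ii).

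Moreover,

$$
x_i=c_i(\mathbf e_1+\mathbf e_2)+O(\varepsilon c_i),\qquad d_i=-\tfrac{c_i}{10}(\mathbf e_1+\mathbf e_2)+O(\varepsilon c_i),
$$

and $\mathbf e_1+\mathbf e_2$ is an eigenvector of $M$ with eigenvalue $\frac9{10}$. Hence $\phi(x_i)>0$, $d_i\ne0$ and $\rho_i=\frac1{10}+O(\varepsilon)\le\frac13$. As $\alpha/\sigma\le\frac12$, Lemma 2.1 gives the last assertion. $\square$

The next proposition is the core of the construction. Seven iterations apply $v\mapsto(Wv)_+$ exactly, up to a positive factor.

**Proposition 3.1.** *Consider a run on $(\mathcal P_+)$ under Assumptions 1 and 2. Suppose that $x_k$ stores $v$, that $v_2=0$, and that all positive steps before iteration $k$ are at least $\underline\lambda$. Then*

$$
\lambda_k,\lambda_{k+1}\in[\underline\lambda,2],\qquad\lambda_{k+2}=\dots=\lambda_{k+6}=0,
$$

*and $x_{k+7}$ stores $(Wv)_+$.*

*Proof.* We call $x_{k+j}$ *phase $j$*. Let $c$, $\omega$ and $V$ be the values of $c$, $-w$ and $X_0$ at phase $0$. We write $\approx$ for equality up to $O(\varepsilon\omega)$.

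*The two boosted iterations.* Phase $0$ has the following form, and we shall see that phase $1$ has it too: $z=p=0$, $u=0$, $X_2=X_3=X_4=X_5=0$, and the other blocks are nonnegative multiples of $v$, not all zero.

At such a point $x$, let $\tau:=1+\lambda$. By (F2), (F3) and $v_2=0$, the point $x+\tau d=y+\lambda d$ has $p_3=\dots=p_6=0$, $u=0$ and $z\ge0$. Its blocks and its value of $w$ are

$$
(1-\tau/2)X_j+\tau\delta(X_{j-1}+X_{j+1})\qquad\text{and}\qquad-\big(\tau(1-m)-1\big)w. \tag{3.4}
$$

For $\tau=2$ this point is nonnegative. By Lemma 3.1 the step $1$ is acceptable, so Assumption 2 forces $\lambda\ge\underline\lambda$.

On the other hand, (3.4) multiplies the sum of the blocks by $1-\tau(\frac12-2\delta)$. Feasibility therefore forces $\tau\le\frac94$, and in particular $\lambda\le2$. Since $|1-\tau/2|+2\tau\delta\le1$, the largest entry of the blocks does not increase.

At phase $0$ we have $w<0$, so $z$ remains zero by (F2). Thus phase $1$ has the stated form.

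Put $\tau_i:=1+\lambda_{k+i}$ and $\mu_i:=\tau_i(1-m)-1$ for $i=0,1$. Then

$$
2m\le(1+4m)(1-m)-1\le\mu_i\le2 .
$$

At phase $1$, $w$ equals $\omega_1:=\mu_0\omega\ge2m\omega$. Consequently, at phase $2$,

$$
w=-\mu_1\omega_1,\quad z_2,\dots,z_6\approx\tau_1\omega_1,\quad p_3=\dots=p_6=0,\quad X_2=\tau_0\tau_1\delta^2V,\quad X_3=X_4=0 .
$$

*The five unboosted iterations.* For $2\le j\le7$ define

$$
w_j:=-m^{j-2}\mu_1\omega_1,\qquad\zeta_j:=\frac{\omega_1-w_j}{1-m}.
$$

Then $\zeta_2=\tau_1\omega_1$ and $\zeta_{j+1}=\zeta_j+w_j$. Also,

$$
\zeta_j\ge2m\omega,\qquad w_j\le-4m^7\omega. \tag{3.5}
$$

We claim that at phase $j$, for $2\le j\le7$:

- $w\approx w_j$;
- $z_i=0$ for $i<j$, and $z_i\approx\zeta_j$ for $i\ge j$;
- $p_i=0$ for all $i\in\{2,\dots,6\}\setminus\{j\}$, and $p_j\ge m\omega$ if $j\le6$.

This holds for $j=2$. Assume it for some $j\le6$. By (3.1), (3.2) and Lemma 3.1(ii), the images before projection satisfy

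$$
w\mapsto\ \approx w_{j+1},\qquad
z_i\mapsto\ \approx\begin{cases}w_j,&i\le j,\\ \zeta_{j+1},&i>j,\end{cases}\qquad
p_i\mapsto\ \approx\begin{cases}\zeta_j,&i=j+1,\\-\zeta_j,&i\ne j+1,\end{cases}
$$

where $3\le i\le6$ in the last formula. By (3.5), the errors do not affect any of these signs. In particular, $z_j$ is positive at $x_{k+j}$ and zero at $y_{k+j}$. The active-set test fails, so $x_{k+j+1}=y_{k+j}$, and the claim holds for $j+1$.

We turn to the blocks. At phase $2$ their entries are at most $m\omega$, and $X_3=X_4=0$, $X_{0,2}=0$ and $u=0$.

Suppose that at some phase $j\in\{2,\dots,6\}$ the entries are at most $m\omega$, and $X_{j+1}=X_{j+2}=0$, $X_{0,2}=0$ and $u=0$. Then $u$ stays zero. The terms in the image of a block that do not involve $p$ add up to at most $\frac59m\omega<p_j$ in each entry. Hence every block other than $X_{j+1}$ becomes zero.

The image of $X_{j+1}$ does not involve $p_j$, so this block becomes exactly $\delta(W_jX_j)_+$. If $j<6$, the hypotheses thus hold again at phase $j+1$.

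*The end of the cycle.* At phase $7$ we have $z=p=0$ and $u=0$. The only nonzero block is

$$
X_0=\tau_0\tau_1\delta^7(WV)_+,\qquad\text{with }\ \|X_0\|_\infty\le9\delta^7\Gamma m\omega\le m^8\omega .
$$

Its first entry is positive by Lemma 2.2(i).

The new value $\omega'\approx m^5\mu_0\mu_1\omega$ of $-w$ lies in $[m^7\omega,\ \omega/100]$. The new offset satisfies $c'\ge(\frac7{10})^7c>c/100$. Therefore $\|X_0\|_\infty\le m\omega'$ and $\omega'\le\varepsilon c'$. $\square$

For $t\in[0,1]$, let $\xi(t)$ be the point with

$$
c=1,\qquad w=-\varepsilon,\qquad X_0=m\varepsilon(v'+tv''),
$$

and all other variables zero. Then $\xi(t)=\xi'+t\xi''$ for rational vectors $\xi',\xi''\ge0$. Every positive multiple of $\xi(t)$ stores $v'+tv''$.

**Theorem 3.1.** *Under Assumption 1, consider $(\mathcal P_+)$ with $x_0=\theta\xi(t)$, where $\theta>0$.*

(i) *For every $t\in[0,1]$, DCA satisfies $\|x_k\|_1\le3\theta$ for $k\le8$, and $x_8^{\mathrm u}\ge\theta m\delta^7\varepsilon^{17}$.*

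(ii) *Let $t\in J_\nu$ and $k^*:=7i^*$, with $i^*$ as in Lemma 2.2. In every run satisfying Assumption 2, and for every integer $k\le k^*$,*

$$
\phi(x_k)>0,\qquad\max\{\|x_k\|_1,\|y_k\|_1,\|y_k+d_k\|_1\}\le3\theta(\tfrac9{10})^k .
$$

*If $k^*<\infty$, then $x^{\mathrm u}_{k^*+1}>0$.*

*Proof.* (i) The norm bound follows from Lemma 3.1. By (F2), DCA keeps $w<0$ and $z=p=0$. Consider the chain

$$
X_{0,1}\to X_{6,1}\to X_{5,1}\to X_{4,1}\to X_{3,2}\to X_{2,2}\to X_{1,2}\to X_{0,2}\to u .
$$

By Lemma 2.2(i) and (F3), the image of each variable after the first is a sum of nonnegative terms. One of these terms is the preceding variable, with coefficient $\delta$ for the first seven arrows and $1$ for the last. Initially $X_{0,1}=\theta m\varepsilon$, so $u\ge\theta m\varepsilon\delta^7$ after eight iterations.

(ii) By Proposition 3.1 and induction, $x_{7i}$ stores $v^i$ for every integer $i\le i^*$. Lemma 3.1 then gives the estimates. If $k^*$ is finite, then $u=0$ and $X_{0,2}>0$ at $x_{k^*}$. Hence $x^{\mathrm u}_{k^*+1}\ge y^{\mathrm u}_{k^*}>0$. $\square$

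## 4 Lower bounds for the $\ell_\infty$ trust-region subproblem

Algorithm 1 commutes with translations. A problem on the unit cube is therefore an $\ell_\infty$ trust-region subproblem in the sense of [3, Section 5.2].

We add five variables to $(\mathcal P_+)$. Four of them steer most of the cube to a point $\theta\xi(t)$ in two iterations. The fifth leads to the minimizer once $x^{\mathrm u}$ has grown.

**Theorem 4.1.** *Let Assumption 1 hold and let $\gamma\in(0,1)$. There are an integer $k_0$, a vertex $\mathbf x^*\neq0$ of $[0,1]^{n+5}$, a box $S\subseteq[0,1]^{n+5}$ of volume at least $1-\gamma$, and a computable sequence of rational quadratic functions $\phi_\nu$ with bounded coefficients and $\nabla^2\phi_\nu\prec\sigma I$, with the following properties for every $\nu\in\mathbb N$.*

(i) *The only local minimizer of $\phi_\nu$ on the cube is $\mathbf x^*$.*

(ii) *From every point of $S$, DCA reaches $\mathbf x^*$ within $k_0$ iterations.*

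(iii) *If $\nu\in\mathcal H$, every BDCA run from $S$ satisfying Assumption 2 reaches $\mathbf x^*$, but*

$$
\|\mathbf x_k-\mathbf x^*\|\ge1\quad\text{for }1\le k\le7T(\nu).
$$

(iv) *If $\nu\notin\mathcal H$, every such run converges to $0$.*

*Proof.* Take $\kappa=2$. Let $\|M\|_\infty$ be the largest absolute row sum of $M$, and put

$$
G:=2+\|M\|_\infty,\qquad\theta:=\frac1{3G},\qquad\xi_1:=\theta\xi',\qquad\xi_2:=\theta2^{-\nu}\xi'' .
$$

By Lemma 3.1, $\|\xi_1\|_1+\|\xi_2\|_1\le3\theta<1$.

Write $\mathbf x=(x,\ell,r_1,r_2,s_1,s_2)$ with $x\in\mathbb R^n$, and define an affine map $\Psi$ by

$$
\begin{aligned}
\Psi_x&:=Mx+G\ell\,\mathbf 1+r_1\xi_1+r_2\xi_2-Ks_1\mathbf 1,\\
\Psi_\ell&:=G\langle\mathbf 1,x\rangle+H\ell-1-Ks_1,\\
\Psi_{r_i}&:=\langle\xi_i,x\rangle+H(r_i-2)+Ks_i\qquad(i=1,2),\\
\Psi_{s_1}&:=K\big(r_1-\ell-\langle\mathbf 1,x\rangle\big)+H'(s_1-2),\\
\Psi_{s_2}&:=Kr_2+H'(s_2-2).
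\end{aligned}
$$

Its linear part is symmetric. We choose the integers $H$, $K$ and $H'$ in this order, independently of $\nu$:

- $H\ge2$ makes the principal submatrix for $(x,\ell,r)$ positive definite;
- $K$ satisfies $K\gamma/2\ge2H+(n+2)G$;
- $H'\ge K$ makes the whole linear part positive definite.

Schur complements show that this is possible, since $M\succ0$ and the $\xi_i$ are bounded.

Define $\phi_\nu$ by $\phi_\nu(0)=0$ and $\nabla\phi_\nu(\mathbf x)=\sigma(\mathbf x-\Psi(\mathbf x))$. A DCA step then clips $\Psi(\mathbf x)$ to the cube. Put

$$
\mathbf x^*:=(\mathbf 1,1,0,0,0,0),\qquad S:=\{\mathbf x\in[0,1]^{n+5}:s_1,s_2\ge\gamma/2\}.
$$

*The first two iterations.* On the whole cube we have $\Psi_{s_i}\le K-H'\le0$. Also, $\Psi_{r_i}<0$ whenever $s_i=0$.

Suppose that $s_1\ge\gamma/2$ at $\mathbf x_0$. The choice of $K$ gives $\Psi_x\le0$, $\Psi_\ell\le0$ and $\Psi_{r_1}\ge1$. The active-set test fails because $s_1$ becomes zero. Hence

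$$
\mathbf x_1=(0,0,1,\hat r,0,0),\qquad\hat r:=P_{[0,1]}\big(\Psi_{r_2}(\mathbf x_0)\big).
$$

At the next iteration the test fails because $r_1$ becomes zero. Hence

$$
\mathbf x_2=(\theta\xi(t),0,0,0,0,0),\qquad t:=2^{-\nu}\hat r. \tag{4.1}
$$

From then on $r=s=0$. If $\mathbf x_0\in S$, then $\hat r=1$, so $t\in J_\nu$.

*The simulation.* Suppose that $\ell=0$, $r=s=0$ and $\|x\|_1\le3\theta=1/G$. Then $\Psi_\ell\le0$ and $\Psi_x=Mx$. Moreover, $\phi_\nu$ agrees with the objective of $(\mathcal P_+)$ on the subspace $\ell=0$, $r=s=0$.

As long as the norm bounds of Theorem 3.1 apply, the points in question have $\ell_1$-norm at most $1/G<1$. The DCA point is thus the same in both problems. In case (ii) of that theorem, the step $1$ is also acceptable in one problem exactly when it is acceptable in the other. Any step accepted on the cube is acceptable on the orthant.

By induction, the run from $\mathbf x_2$ is a run on $(\mathcal P_+)$, with $\ell=0$, for the following number of iterations:

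- eight, in the case of DCA;
- $k^*+1$, in the case of BDCA, and Assumption 2 is inherited.

Theorem 3.1(ii) now gives (iv) and the lower bound in (iii).

*The final iterations.* Suppose that $r=s=0$ and $x^{\mathrm u}>0$. By (3.3), the DCA point has $y^{\mathrm u}\ge\min\{1,2x^{\mathrm u}\}$, and boosting cannot decrease this coordinate. So, whatever the step-sizes, $x^{\mathrm u}$ at least doubles until it equals $1$, and it stays there.

At that point $\Psi_\ell\ge G-1\ge1$, so $\ell$ becomes $1$ by Lemma 2.1(i). Then $\Psi_x\ge(G-\|M\|_\infty)\mathbf 1\ge\mathbf 1$. The following iterate is $\mathbf x^*$, where the algorithm stops.

Together with Theorem 3.1, this completes (iii). It also proves (ii), with

$$
k_0:=12+\big\lceil-\log_2(\theta m\delta^7\varepsilon^{17})\big\rceil .
$$

*Local minimizers.* A local minimizer is a fixed point of DCA, so it has $s=0$ and hence $r=0$. If $x^{\mathrm u}>0$, the preceding argument shows that it is $\mathbf x^*$.

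Suppose instead that $x^{\mathrm u}=0$. The corresponding entry of $\Psi$ is nonpositive because the point is fixed, and nonnegative by (3.3). Along the feasible direction that increases $x^{\mathrm u}$, the first derivative of $\phi_\nu$ is therefore $0$ and the second is $-\sigma$. This contradicts minimality. Since the cube is compact, (i) follows. $\square$

**Corollary 4.1.** *Under Assumption 1, consider rational problems $(\mathcal P_Q)$ on $[0,1]^{n+5}$ with $Q\prec\sigma I$ and a rational starting point. No algorithm can perform either of the following tasks on all such inputs, even if its answer need only be correct for one run satisfying Assumption 2:*

(i) *return rationals $C>0$ and $\eta\in(0,1)$ and an integer $k_1$ for which (1.1) holds;*

(ii) *return a point within distance $1/3$ of the limit.*

*Proof.* Apply the algorithm to $\phi_\nu$ with starting point $\mathbf 1\in S$. In case (i), compute some $k\ge\max\{1,k_1\}$ with $C\eta^k<1$. If $\nu\in\mathcal H$, then $7T(\nu)<k$, so $T$ would have a computable bound. In case (ii), the answer distinguishes $0$ from $\mathbf x^*$ and so decides $\mathcal H$. $\square$

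A single problem already exhibits all of these running times. For a run with limit $\bar{\mathbf x}$, define

$$
\mathcal T:=\min\{k:\|\mathbf x_j-\bar{\mathbf x}\|\le\tfrac12\text{ for all }j\ge k\}.
$$

This number is finite by [3, Theorem 4.1].

**Theorem 4.2.** *Consider the problem $\phi_0$ of Theorem 4.1. Let $\mathbf x_0$ be uniformly distributed on the part of the cube where $s_1\ge\gamma/2$. Then DCA always reaches $\mathbf x^*$ within $k_0$ iterations. For BDCA with any deterministic or randomized rule that satisfies Assumption 2 and makes $\mathcal T$ measurable,*

$$
\mathbb E f(\mathcal T)=\infty
$$

*for every unbounded nondecreasing computable function $f:\mathbb N\to\mathbb N$.*

*Proof.* Equation (4.1) holds with $t=\hat r$. Theorem 3.1(i) applies to every $t\in[0,1]$, so the argument for DCA is unchanged.

Fix all coordinates of $\mathbf x_0$ except $s_2$. Then $\Psi_{r_2}$ equals $Ks_2$ plus a constant in $[-2H,0]$, and $K\ge2H+1$. For each $\nu$, it follows that $t\in J_\nu$ with probability at least $2^{-\nu}/(4K)$.

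If $\nu\in\mathcal H$, the proof of Theorem 4.1 gives $\mathcal T\ge T(\nu)$ on this event. Suppose that $\mathbb Ef(\mathcal T)\le A$ for some integer $A$. Then $f(T(\nu))\le4KA2^\nu$, and hence

$$
T(\nu)<\min\{j:f(j)>4KA2^\nu\}\quad\text{for all }\nu\in\mathcal H .
$$

The right-hand side is a computable function of $\nu$, which is impossible. $\square$

For instance, even $\log\log(\mathcal T+3)$ has infinite expectation.

## 5 Problems on the nonnegative orthant

In this section the problem is fixed, and the input of the machine is encoded in the starting point $\xi(2^{-\nu})$. These starting points are specially chosen rather than random.

### 5.1 Testing copositivity

The heuristic of Dür and Hiriart-Urruty [10], boosted in [3, Section 5.1], minimizes a quadratic form over the orthant. It declares the matrix non-copositive as soon as it meets a negative value.

**Theorem 5.1.** *Under Assumption 1, take $\kappa=2$. The matrix $Q=\sigma(I-M)$ has exactly one negative eigenvalue. There is an integer $k_0'$ such that, for every $\nu$ and $x_0=\xi(2^{-\nu})$:*

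(i) *DCA finds a negative value within $k_0'$ iterations.*

(ii) *A BDCA run satisfying Assumption 2 finds a negative value if and only if $\nu\in\mathcal H$. In that case it needs more than $7T(\nu)$ iterations.*

*In particular, for this matrix it is undecidable whether the boosted heuristic succeeds from a given rational starting point.*

*Proof.* The matrix $B$ has one eigenvalue equal to $2$, and all the others are at most $\frac9{10}$. Since $M=B+O(\varepsilon)$, the first claim follows.

By (3.3), every run satisfies $d_k^{\mathrm u}\ge x_k^{\mathrm u}$ and $x^{\mathrm u}_{k+1}\ge2x_k^{\mathrm u}$. Lemma 2.1(i) gives

$$
\phi(x_{k+1})\le\phi(x_0)-\tfrac\sigma2(x_k^{\mathrm u})^2 .
$$

As $\phi(\xi(t))$ is bounded for $t\in[0,1]$, both assertions follow from Theorem 3.1. $\square$

### 5.2 The rate on strongly convex problems

For a strongly convex problem the limit is unique, but the benefit of boosting remains unpredictable. Write $\eta^*:=\limsup_k\|x_k-\bar x\|^{1/k}$ for the infimum of the rates for which (1.1) holds.

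**Theorem 5.2.** *Under Assumption 1, let $\kappa<1$ be rational with $(1+\sigma/\alpha)(1-\kappa)<\frac1{10}$. Then $(\mathcal P_+)$ is strongly convex with solution $0$. From $x_0=\xi(2^{-\nu})$, DCA has $\kappa\le\eta^*\le(1+\kappa)/2$, while every BDCA run satisfying Assumption 2 has*

$$
\eta^*\le\tfrac9{10}\quad\text{if }\nu\notin\mathcal H,\qquad\qquad
\eta^*\ge1-(1+\sigma/\alpha)(1-\kappa)>\tfrac9{10}\quad\text{if }\nu\in\mathcal H .
$$

*Proof.* For small $\varepsilon$ we have $\|M\|\le(1+\kappa)/2<1$. This gives strong convexity and the upper bound for DCA. The lower bound for DCA follows from Theorem 3.1(i) and (3.3). The case $\nu\notin\mathcal H$ is Theorem 3.1(ii).

Since $\rho_k>0$, Lemma 2.1(iii) gives $\lambda_k\le\sigma/\alpha$. By (3.3),

$$
x^{\mathrm u}_{k+1}\ge\big(1-(1+\sigma/\alpha)(1-\kappa)\big)x^{\mathrm u}_k .
$$

If $\nu\in\mathcal H$, then $x^{\mathrm u}_{k^*+1}>0$, and the last bound follows. $\square$

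Thus, as $\kappa\to1$, boosting improves the exponent $-\log\eta^*$ either by an arbitrarily large factor or by at most a bounded one. No algorithm can tell from the starting point which case occurs.

## 6 Concluding remarks

The constants in the geometric convergence theorem of [3] cannot all be computed from the data. This holds for box constraints in a fixed dimension, for most starting points, and on problems that DCA solves in a bounded number of iterations. Tuning the step-sizes does not help within Assumption 2, because the active-set test decides when boosting takes place.

These results do not conflict with complexity bounds for approximate stationarity. Lemma 2.1(i) gives

$$
\min_{k<j}\|d_k\|^2\le\frac{2\big(\phi(x_0)-\inf_{\mathcal F}\phi\big)}{\sigma j}.
$$

When $T(\nu)$ is large, BDCA with a small positive stopping tolerance therefore stops near the origin in Theorem 4.1, far from the only local minimizer.

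The simulation needs exact data and exact arithmetic, and we have not tried to make the dimension small. We leave open the least dimension in which Corollary 4.1 holds, and how large the slowdown can be after a random perturbation of $Q$.
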